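# A Short Proof of the Regret–Estimation Trade-Off for Design-Based Bandits Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial bandits with network interference, a policy that seldom plays inferior arms learns little about their treatment effects. The main theorem of Wang et al. (2025) quantifies this conflict: with $M$ exposure super arms, the estimation error times the square root of the regret is $\Omega(\sqrt M)$ in the worst case. We give a short, elementary proof. It uses one random reward table, the same for every policy, and requires no hypothesis test, divergence bound or exponential concentration inequality. The constant is absolute, and the bound holds at every horizon $T\ge M$. We also give a short proof of the matching guarantees for the algorithm `EXP3-N-CS`.

## 1 Introduction

Under network interference, the outcome of a unit may depend on the treatments of other units. An experimenter who assigns treatments over many rounds has two concerns: the welfare lost during the experiment, measured by regret, and the accuracy with which average treatment effects (ATEs) can be estimated afterwards. Wang et al. (2025) study these objectives in the design-based setting, where the potential outcomes form an arbitrary fixed table. Their Theorem 4.1 is the lower bound that determines the Pareto frontier.

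Their proof constructs two Bernoulli environments whose separation is tuned to the regret of the policy. It passes from the means of these environments to the realized ATE by Hoeffding's inequality. It then applies Le Cam's method, Pinsker's inequality, the chain rule for Kullback–Leibler (KL) divergence, and a comparison of stochastic with adversarial regret. The final inequality multiplies the worst-case error by the regret in the first environment, which is itself a random table. A further argument is therefore needed to obtain a single fixed table on which the product is large. The constant also decays with the number of units.

These steps can be avoided by proving the trade-off for individual runs of the experiment and taking expectations only at the end. Our contributions are as follows.

- We prove Theorem 4.1 of Wang et al. (2025) in full, from a counting argument, the posterior of a normal mean, and Hölder's inequality. Regret and error are evaluated on the same fixed table, and the constant is absolute.
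- We give a direct proof of their matching upper bounds (their Theorem 5.6), without confidence sequences or a variance-growth assumption.

**Table 1.** Lower bounds for the trade-off between regret and inference.

| Paper | Rewards | Inference criterion | Method |
|---|---|---|---|
| Simchi-Levi and Wang (2024) | stochastic | ATE error | two points, KL |
| Zhang and Wang (2024) | stochastic, network | ATE error | two points, KL |
| Wang et al. (2025) | fixed, network | ATE error | two points, KL, concentration |
| Ma et al. (2026) | stochastic | interval length | two points, KL |
| Wang and Zhang (2026) | stochastic | policy-contrast error | two points, KL |
| **This paper** | fixed, network | ATE error | one prior, Hölder |

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the lower and upper bounds. Appendices A and B contain the complete proofs.

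## 2 Related Work

**Trade-off between inference and regret.** Simchi-Levi and Wang (2024) identified the inverse-square-root relation between ATE error and regret in stochastic bandits. Zhang and Wang (2024) extended it to networks through the `MAB-N` framework. Wang et al. (2025), the closest work, treat fixed reward tables, with an algorithm built on the mixture adaptive design (MAD) of Liang and Bojinov (2023). More recently, Ma et al. (2026) bounded the product of root regret and confidence-interval length at a common instance, and Wang and Zhang (2026) studied estimation under a regularized regret budget. Both papers concern stochastic rewards and population means. As in several of these works, our factor $M$ comes from finding a rarely played arm.

**Lower bounds from random instances.** The individual tools we use are classical.

- Averaging over a random input to bound a randomized algorithm goes back to Bakhvalov (1959) and Yao (1977). Kunsch (2017, Lemmas 1.5 and 1.6) presents versions for an adaptively chosen number of observations, based on conditional errors and convexity.
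- Wolfowitz (1950) used normal priors to obtain minimax bounds in sequential estimation.
- Hiding a uniformly random best arm is the device of Auer et al. (2002). Here it forces a minimum amount of regret, much as the multiple base instances do in Ma et al. (2026, Theorem 2).
- Clipped Gaussian rewards appear in the adversarial lower bounds of Dekel et al. (2014) and Gerchinovitz and Lattimore (2016).

What we add is the run-by-run form of the trade-off and its transfer to a single fixed table through a cube-root moment.

## 3 Preliminaries

We work in the adversarial `MAB-N` model of Wang et al. (2025).

### 3.1 Basic framework

There are $N$ units, forming a set $\mathcal U$ with adjacency matrix $\mathbb H$, and a set $\mathcal K$ of $K$ treatments. A *super arm* $A\in\mathcal K^{\mathcal U}$ gives one treatment to each unit. An *instance* $\nu$ is a fixed array of rewards $Y_{i,t}(A)\in[0,1]$, indexed by units $i$, rounds $t\in[T]=\{1,\dots,T\}$ and super arms $A$. The set of all instances is $\mathcal E_0$.

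### 3.2 `MAB-N`

An exposure mapping $\mathbf S$ assigns to each super arm the vector $\mathbf S(A)=(\mathbf S(i,A,\mathbb H))_{i\in\mathcal U}$. Given a partition $\mathcal C$ of the units into clusters, let $\mathcal U_{\mathcal E}$ be the set of vectors $\mathbf S(A)$ that are constant on every cluster. Its elements are the legitimate *exposure super arms*. We call them simply arms, put $M=|\mathcal U_{\mathcal E}|$, and label them $1,\dots,M$.

**Condition 3.1.** $2\le M\le T$.

In round $t$, a policy $\pi$ draws an arm $S_t\in[M]$ from a distribution depending on the history $\mathcal H_{t-1}$. A super arm $A_t$ is then drawn from a fixed rule $\mathbb P(\cdot\mid S_t)$ supported on $\{A:\mathbf S(A)=S_t\}$. The learner observes $A_t$ and every $Y_{i,t}(A_t)$. Write

$$R_t=\frac1N\sum_{i}Y_{i,t}(A_t),\qquad \mathcal Y_t(j)=\sum_A\mathbb P(A\mid j)\,\frac1N\sum_iY_{i,t}(A).$$

### 3.3 Learning objectives

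**Regret.** The regret of $\pi$ on $\nu$ is

$$\mathcal R_\nu(T,\pi)=\max_{j\in[M]}\sum_{t=1}^T\mathcal Y_t(j)-\mathbb E_\nu\sum_{t=1}^TR_t .$$

**ATE estimation error.** The ATE between arms $j$ and $k$ is $\bar\tau_T(j,k)=\frac1T\sum_{t=1}^T(\mathcal Y_t(j)-\mathcal Y_t(k))$. An estimator $\hat\Delta$, possibly randomized, computes values $\hat\Delta_T(j,k)$ from $\mathcal H_T$. Its error is

$$e_\nu(T,\hat\Delta)=\max_{j,k\in[M]}\mathbb E_\nu\big|\hat\Delta_T(j,k)-\bar\tau_T(j,k)\big| .$$

In $\mathbb E_\nu$ the table $\nu$ is held fixed.

## 4 Pareto Optimality Results

The following is Theorem 4.1 of Wang et al. (2025), with an explicit constant that we have not tried to optimize.

**Theorem 4.1.** *Let $\mathbf S$ and $\mathcal C$ satisfy Condition 3.1. For every policy $\pi$ and every estimator $\hat\Delta$, there is an instance $\nu\in\mathcal E_0$ with $\mathcal R_\nu(T,\pi)>0$ and*

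$$\sqrt{\mathcal R_\nu(T,\pi)}\;e_\nu(T,\hat\Delta)\ \ge\ 10^{-6}\sqrt{|\mathcal U_{\mathcal E}|}.$$

In particular, $\inf_{\hat\Delta}\max_{\nu}\sqrt{\mathcal R_\nu}\,e_\nu=\Omega(\sqrt{|\mathcal U_{\mathcal E}|})$, uniformly in $K$, $T$, $N$ and the network.

**Sketch of the proof.** Give each arm a hidden normal mean, add normal noise in each round, and clip the result. Add a fixed bonus to one random arm. In a run of the experiment, let $L$ count the rounds spent away from the bonus arm. Let $n$ count the pulls of an independently chosen test arm, and let $D$ be the error in an ATE involving that arm.

Counting shows that $L\gtrsim M(n+1)$ and $n\le T/2$ with constant probability. The posterior variance of the test arm's hidden mean is $1/(n+1)$, however the pulls were chosen. So when $n\le T/2$, it is unlikely that $D$ is much smaller than $(n+1)^{-1/2}$. The random number $n$ cancels, leaving $LD^2\gtrsim M$ with constant probability. Hence $\mathbb E_\nu(LD^2)^{1/3}\gtrsim M^{1/3}$ for some fixed table $\nu$, and Hölder's inequality gives $\mathcal R_\nu e_\nu^2\gtrsim M$ on that table. Appendix A gives the details.

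The policy is allowed to know $T$. Moreover, in the hard instance one arm beats every other arm by at least $1/3$ in every round, so the trade-off persists even when the best arm is easy to recognize.

## 5 Guarantees for the Main Algorithm

We recall the sampling rule and estimator of `EXP3-N-CS` (Wang et al., 2025). The algorithm also reports a confidence sequence. That output affects neither its actions nor its estimates, and we do not study it here.

Fix $\alpha\in[0,\frac12)$ and let $\delta_t=t^{-\alpha}$. Epoch $m\ge1$ consists of the rounds $2^{m-1}\le t<2^m$ and has learning rate $\eta_m=\sqrt{\log M/(2^{m-1}M)}$. In round $t$ of epoch $m$, the algorithm draws $S_t$ from

$$p_t(j)=\frac{\delta_t}M+(1-\delta_t)q_t(j),$$

where

$$q_t(j)\propto\exp\Big(-\eta_m\sum_{s=2^{m-1}}^{t-1}\hat\ell_s(j)\Big),\qquad \hat\ell_s(j)=\frac{\mathbf 1\{S_s=j\}(1-R_s)}{p_s(j)} .$$

It returns $\hat\Delta_T(j,k)=\frac1T\sum_{t=1}^T\hat\tau_t(j,k)$, where

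$$\hat\tau_t(j,k)=R_t\Big(\frac{\mathbf 1\{S_t=j\}}{p_t(j)}-\frac{\mathbf 1\{S_t=k\}}{p_t(k)}\Big).$$

**Theorem 5.1** (cf. Wang et al., 2025, Theorem 5.6). *Under Condition 3.1, this policy and estimator satisfy the following on every $\nu\in\mathcal E_0$.*

(i) **(Estimation error)** $e_\nu\le\sqrt{2M}\,T^{(\alpha-1)/2}$.

(ii) **(Regret)** $\mathcal R_\nu\le7\sqrt{MT\log M}+2T^{1-\alpha}$.

(iii) **(Pareto optimality)** *If $\sqrt{MT}\le T^{1-\alpha}$, then $\mathcal R_\nu e_\nu^2\le(4+14\sqrt{\log M})M$. If $\alpha=0$, then $\mathcal R_\nu e_\nu^2\le2M$.*

Thus the order $\sqrt M$ in Theorem 4.1 cannot be improved. It is attained within a factor $O((\log M)^{1/4})$ for every $\alpha$ allowed in (iii).

## A Proof of Theorem 4.1

Collect the randomness of the policy, the sampling rule and the estimator in a seed $\omega$. The run and the estimates are then functions of $(\nu,\omega)$.

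Let $B$ and $J$ be uniform on $[M]$, and let $\theta_j$ and $W_{t,j}$ be standard normal for $j\in[M]$ and $t\in[T]$. Take these variables and $\omega$ to be mutually independent. The function

$$g(z)=\tfrac1{36}\min\{12,\max\{0,z+6\}\}$$

is nondecreasing, takes values in $[0,\frac13]$, and has slope $\frac1{36}$ on $[-6,6]$. Define a random instance $\nu\in\mathcal E_0$ by

$$Y_{i,t}(A)=\tfrac23\,\mathbf 1\{j=B\}+g(\theta_j+W_{t,j})\qquad\text{when }\mathbf S(A)\text{ is arm }j. \tag{1}$$

All other super arms are never played and receive reward $0$. Then $\mathcal Y_t(j)$ equals the right side of (1), and $R_t=\mathcal Y_t(S_t)$. Reading $J+1$ modulo $M$, put

$$L=\#\{t:S_t\ne B\},\qquad n=\#\{t:S_t=J\},\qquad D=\big|\hat\Delta_T(J,J+1)-\bar\tau_T(J,J+1)\big| .$$

The test arm $J$ has no influence on the instance or on the run. The next two lemmas compare $L$ and $D$ with $n$.

**Lemma A.1.** $\ \mathbb P\big(n\le T/2\ \text{ and }\ L\ge M(n+1)/4\big)\ge1/9$.

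*Proof.* Let $h=\lceil M/2\rceil$. By Condition 3.1, $h\le T$ and $(M-h)/M\ge1/3$.

Run the policy with the same seed on the table (1) with the bonus $\frac23\mathbf 1\{j=B\}$ removed. This run is independent of $B$ and plays at most $h$ arms in its first $h$ rounds. With probability at least $1/3$, it therefore avoids $B$ in those rounds. When it does, the real run agrees with it for $h$ rounds, and so $L\ge h$.

Now condition on everything except $J$, and list the arms in increasing order of their numbers of pulls in the real run, breaking ties by label. With conditional probability at least $1/3$, the arm $J$ is among the first $M-h$. In that case at least $h+1$ arms have $n$ or more pulls, and at least $h$ of them differ from $B$. Hence $T\ge2n$ and $L\ge hn$.

Both events occur with probability at least $1/9$, and then $L\ge h(n+1)/2\ge M(n+1)/4$. ∎

**Lemma A.2.** *For every $\epsilon>0$,* $\ \mathbb P\big(n\le T/2\ \text{ and }\ D\sqrt{n+1}\le\epsilon\big)\le115\,\epsilon+0.014$.

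*Proof.* Condition throughout on $\omega$, $B$, $J$ and the normal variables of all arms other than $J$. Write $\theta=\theta_J$ and $W_t=W_{t,J}$; these are still independent standard normals. Let $G$ be the event that $|\theta|\le3$ and that $|W_t|>3$ for at most $T/4$ rounds $t$. By Markov's inequality,

$$\mathbb P(G^c)\le(1+4)\,\mathbb P(|\theta|>3)<0.014 .$$

Fix a set $O\subseteq[T]$ with $|O|\le T/2$. Let $E_O$ be the event $\{t:S_t=J\}=O$, and let

$$V=\big((\theta+W_t)_{t\in O},\ (W_t)_{t\notin O}\big).$$

If two outcomes have the same $V$ and one of them lies in $E_O$, then by induction on the round they produce the same history. So $V$ determines whether $E_O$ occurs, and on $E_O$ it determines the estimates.

Since $O$ is a fixed set, the density of $\theta$ at $x$, given $V=(z,w)$, is proportional to $\exp\big(-\frac12x^2-\frac12\sum_{t\in O}(z_t-x)^2\big)$. This is a normal density with variance $1/(|O|+1)$, so it is at most $\sqrt{(|O|+1)/(2\pi)}$.

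Fix a value $V=(z,w)$ that is compatible with $E_O\cap G$. The estimate, the rewards of arm $J+1$, and the rewards of arm $J$ in the rounds of $O$ are now constants. Thus, for some constant $a$,

$$D=|F(\theta)-a|,\qquad F(x)=\frac1T\sum_{t\notin O}g(x+w_t).$$

At least $T/2-T/4$ of the $w_t$ lie in $[-3,3]$, so $F$ has slope at least $1/144$ on $[-3,3]$. The conditions $|\theta|\le3$ and $D\sqrt{|O|+1}\le\epsilon$ therefore confine $\theta$ to an interval of length at most $288\epsilon/\sqrt{|O|+1}$. This interval has conditional probability at most $288\epsilon/\sqrt{2\pi}<115\epsilon$. Averaging over $V$ gives

$$\mathbb P\big(E_O\cap G\cap\{D\sqrt{n+1}\le\epsilon\}\big)\le115\,\epsilon\,\mathbb P(E_O).$$

The events $E_O$ partition $\{n\le T/2\}$. Summing over $O$ and adding $\mathbb P(G^c)$ proves the lemma. ∎

*Proof of Theorem 4.1.* Take $\epsilon=1/5000$, so that $\epsilon^2/4=10^{-8}$. The two lemmas give

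$$\mathbb P\big(LD^2\ge10^{-8}M\big)\ \ge\ \tfrac19-0.023-0.014\ >\ \tfrac1{14}.$$

Hence some realization $\nu$ of the table (1) satisfies

$$\mathbb E_\nu\big[L^{1/3}D^{2/3}\big]\ge\tfrac1{14}(10^{-8}M)^{1/3},$$

where the expectation is over $\omega$ and $J$ only.

On this table, every pull of an arm other than $B$ loses at least $1/3$ against $B$, so $\mathcal R_\nu\ge\frac13\mathbb E_\nu L>0$. A maximum over pairs is at least the average over the pairs $(j,j+1)$, so $e_\nu\ge\mathbb E_\nu D$. By Hölder's inequality,

$$\mathcal R_\nu\,e_\nu^2\ \ge\ \tfrac13\,\mathbb E_\nu[L]\,\big(\mathbb E_\nu D\big)^2\ \ge\ \tfrac13\Big(\mathbb E_\nu\big[L^{1/3}D^{2/3}\big]\Big)^3\ \ge\ \frac{10^{-8}M}{3\cdot14^3}\ >\ 10^{-12}M .$$

Taking square roots completes the proof. ∎

## B Proof of Theorem 5.1

*Proof of Claim (i).* Let $j\ne k$. Given $\mathcal H_{t-1}$, the variable $\hat\tau_t(j,k)$ has mean $\mathcal Y_t(j)-\mathcal Y_t(k)$ and second moment at most $1/p_t(j)+1/p_t(k)\le2MT^\alpha$. Martingale differences are orthogonal, so

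$$\mathbb E_\nu\big(\hat\Delta_T(j,k)-\bar\tau_T(j,k)\big)^2\le2MT^{\alpha-1}.$$

The claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Claim (ii).* We use the standard exponential-weights argument (Auer et al., 2002; Lattimore and Szepesvári, 2020). Put $\ell_t=1-\mathcal Y_t$ and fix an arm $j^*$. Let $I$ be the set of rounds of epoch $m$ up to time $T$, and write $\eta=\eta_m$.

The sum of the unnormalized weights equals $M$ at the start of the epoch. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, round $t$ multiplies this sum by

$$\sum_jq_t(j)e^{-\eta\hat\ell_t(j)}\le\exp\Big(-\eta\langle q_t,\hat\ell_t\rangle+\frac{\eta^2}2\sum_jq_t(j)\hat\ell_t(j)^2\Big).$$

At the end of $I$, the sum is at least $\exp(-\eta\sum_{t\in I}\hat\ell_t(j^*))$. Taking logarithms,

$$\sum_{t\in I}\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(j^*)\big)\le\frac{\log M}\eta+\frac\eta2\sum_{t\in I}\sum_jq_t(j)\hat\ell_t(j)^2. \tag{2}$$

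Given $\mathcal H_{t-1}$, the variable $\hat\ell_t(j)$ has mean $\ell_t(j)$ and second moment at most $1/p_t(j)$. Also $p_t(j)\ge\min\{q_t(j),1/M\}$, so

$$\sum_j\frac{q_t(j)}{p_t(j)}\le\sum_j\big(1+Mq_t(j)\big)=2M.$$

Taking expectations in (2) gives

$$\mathbb E_\nu\sum_{t\in I}\big(\langle q_t,\ell_t\rangle-\ell_t(j^*)\big)\le\frac{\log M}\eta+\eta M2^{m-1}=2\sqrt{2^{m-1}M\log M}.$$

Over the epochs with $2^{m-1}\le T$, these bounds sum to at most $2(1-2^{-1/2})^{-1}\sqrt{MT\log M}<7\sqrt{MT\log M}$. Finally, the algorithm's conditional expected loss in round $t$ is $\langle p_t,\ell_t\rangle\le\langle q_t,\ell_t\rangle+\delta_t$, and $\sum_{t\le T}\delta_t\le T^{1-\alpha}/(1-\alpha)\le2T^{1-\alpha}$. Choosing $j^*$ to be a best arm proves the claim. ∎

*Proof of Claim (iii).* If $\sqrt{MT}\le T^{1-\alpha}$, then (ii) gives $\mathcal R_\nu\le(2+7\sqrt{\log M})T^{1-\alpha}$. Multiply this by the bound $e_\nu^2\le2MT^{\alpha-1}$ from (i). For $\alpha=0$, use $\mathcal R_\nu\le T$ in place of (ii). ∎
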